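# Temporal Relaxation in Time Window Temporal Logic: Decidability by Nesting Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the nesting depths at which the deadlines of a time window temporal logic (TWTL) specification can be relaxed optimally. Negation is restricted to atomic propositions, and a window ends as soon as its task is done, as in the automata-based algorithms for the logic. We exhibit one formula, with windows nested three deep and no negation or disjunction, for which it is undecidable whether a finite transition system has a run satisfying some relaxation. With disjunction inside windows, depth two suffices. Both depths are optimal. For each fixed formula below these thresholds, all Pareto-optimal relaxations can be computed in time polynomial in the size of the system and independent of the deadlines. This holds even when no finite automaton encodes the relaxations. For verification, the same bound holds for every fixed formula. If windows instead last until their deadlines, verification is undecidable for a formula with two windows.

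## I. Introduction

Robotic missions often consist of tasks with deadlines, and the deadlines cannot always be met. A planner should then report how much extra time is needed and return a plan that needs no more. Vasile, Aksaray, and Belta [1] developed time window temporal logic (TWTL) and its *temporal relaxation* for this purpose. Their framework rests on three statements:

- extending a deadline preserves satisfaction [1, Prop. VI.4];
- one finite automaton accepts the words that satisfy some relaxation [1, Thm. VII.1];
- for a fixed formula, a minimally relaxed plan can be found in time linear in the system and independent of the deadlines [1, Thms. VIII.1, VIII.3].

The framework has since been used in multi-agent planning [2] and in planning with relaxed specifications [3].

In this paper, we show that all three statements fail for nested windows, and we determine the depths at which deadline-independent synthesis is possible. The difficulty comes from concatenation, which starts its second task at the *first* completion of the first task. A longer inner deadline can bring that moment forward and spoil the second task. Thus, a formula without negation can bound a deadline from both sides. Table I summarizes the outcome.

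**Table I.** Synthesis with temporal relaxation, for windows that end early and negation on atomic propositions only. "Polynomial" holds for every fixed formula of the class, and "undecidable" for some fixed formula.

| Nesting depth | No disjunction inside windows | Disjunction allowed |
|---|---|---|
| 1 | polynomial | polynomial |
| 2 | polynomial | undecidable |
| 3 | undecidable | undecidable |

The closest earlier results concern parametric timing constraints, surveyed in [4]. Reachability is undecidable for parametric timed automata with three clocks [5], even with one parameter [6]. We borrow from these works the encoding of counters as time differences. Their reductions, however, test a parameter for equality on many transitions. In TWTL, a deadline occurs once, as an upper bound, and the planner may shorten it to switch off an unwelcome test. Preventing this is the main step of our reduction.

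The standard decidability results for parametric temporal logic [7] and for L/U automata [8], [9] require each parameter to act in one direction only. This fails in TWTL already at depth two. Our upper bound instead uses the fact that, in the decidable class, each deadline has to be *met* only once, although it may have to be *missed* arbitrarily often.

The contributions of this paper are: 1) the undecidability results of Table I; 2) a polynomial, deadline-independent synthesis algorithm for each fixed formula in a class that covers the rest of the table; 3) such an algorithm for verification, for each fixed formula of any depth; and 4) undecidability of verification when windows last until their deadlines. The exponents of our polynomials depend on the formula and are large, so we make no claim of practical efficiency.

## II. Preliminaries

Words are sequences over $2^{AP}$, indexed from $0$. We write $\epsilon$ for the empty symbol and $A$ for the symbol $\{A\}$. The interval $[s,t)$ consists of the positions $s,\dots,t-1$. It has endpoints $s,t$ and length $t-s$. Vectors are compared componentwise.

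A *transition system* (TS) $\mathcal T$ is a finite directed graph with an initial state and a label in $2^{AP}$ on each state. Every state has a successor, and the number of states is $N\ge2$. A *run* is an infinite path from the initial state, and its labels form an *output word*. Prefixes of output words are *finite output words*.

We use two classical facts. First-order definable sets of finite words are effectively regular [10]. It is undecidable whether a deterministic two-counter machine, started with zero counters, halts [11].

## III. TWTL and Temporal Relaxation

As in [1, Assump. 1], negation is applied only to atomic propositions. The syntax is

$$\phi::=H^d\pi\mid\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2\mid\phi_1\cdot\phi_2\mid[\phi_1]^{[a,b]},$$

where $\pi$ is $\top$, a proposition, or a negated proposition. We abbreviate $H^0\pi$ by $\pi$. The occurrences $[\psi_i]^{[a_i,b_i]}$, $1\le i\le m$, of the *within* operator are called *windows*. The *depth* of $\phi$ is the largest number of nested windows.

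A relaxation $\tau\in\mathbb Z^m$ replaces each $b_i$ by $b_i+\tau_i$. It is convenient to work with the *budgets* $x_i=b_i+\tau_i+1$, which count symbols. The relaxed formula is denoted by $\phi_x$. The same budget applies every time a window is started.

Given a word and budgets, the *completion time* $c_\phi(t)$ is the first position not consumed when $\phi$ is started at $t$. Failure is denoted by $\infty$, and $c_\phi(\infty)=\infty$. We have $c_{H^d\pi}(t)=t+d+1$ if the positions $t,\dots,t+d$ exist and satisfy $\pi$, and $\infty$ otherwise. Moreover,

$$c_{\phi_1\wedge\phi_2}=\max(c_{\phi_1},c_{\phi_2}),\qquad c_{\phi_1\vee\phi_2}=\min(c_{\phi_1},c_{\phi_2}),\qquad c_{\phi_1\cdot\phi_2}=c_{\phi_2}\circ c_{\phi_1}.$$

For window $i$, let $e_i(t)=\min_{r\ge t+a_i}c_{\psi_i}(r)$. Its completion time is

$$\begin{cases}e_i(t)&\text{if }e_i(t)-t\le x_i,\\ \infty&\text{otherwise.}\end{cases}\tag{1}$$

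A word *satisfies* $\phi_x$ if $c_\phi(0)<\infty$.

By induction, whether $c_\phi(t)=t'$ depends only on the symbols in $[t,t')$. Hence, the words on which a subformula has just completed form a prefix-free language. This is how we read the unambiguity assumption of [1].

**Remark III.1.** Eq. (1) is the *early* semantics, on which the automata and algorithms of [1] are built. The satisfaction relation displayed in [1] differs in one respect: a successful window completes at $t+x_i$. We call this the *rigid* semantics. It fits poorly with relaxation, since $AB\epsilon^\omega$ then satisfies $[A]^{[0,0]}\cdot B$ but not $[A]^{[0,1]}\cdot B$. We use the early semantics everywhere except in Thm. IV.4.

Let $\operatorname{len}(\phi)$ be $d+1$ for a hold and $x_i$ for window $i$. It is the maximum over the operands for $\wedge$ and $\vee$, and their sum for concatenation. Following [1, Remark IV.1], $x$ is *feasible* if

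$$x_i\ge a_i+\operatorname{len}(\psi_i)\quad\text{for all }i.\tag{2}$$

In particular, feasible budgets are positive.

**Definition III.1 (Tame formula).** A formula is *primitive* if it has no windows. It is *steady* if it is built with $\wedge$ and $\cdot$ from primitive formulae and windows with primitive bodies. It is *tame* if every concatenation inside a window has a steady left operand.

All formulae of depth one are tame. So are all formulae of depth two in the Disjunction-Free Within (DFW) form of [1], i.e., without disjunction inside windows. Tame formulae can have any depth, as $[A\cdot[B\vee[C\cdot[\cdots]]]]$ shows.

## IV. Problem Formulation

### A. Synthesis and verification

Let $\mathrm{Syn}(\mathcal T,\phi)$ be the set of feasible $x$ such that some output word of $\mathcal T$ satisfies $\phi_x$. Let $\mathrm{Ver}(\mathcal T,\phi)$ be the set of feasible $x$ such that all output words do.

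**Problem IV.1.** For either set, decide whether it is nonempty. If so, find a member that minimizes the temporal relaxation $\max_i\tau_i$.

Neither set depends on the nominal deadlines $b_i$. We call the minimal elements of a set its *frontier*. Every cost that is nondecreasing in each $\tau_i$, including the maximum of [1] and the sum of [3], attains its minimum on the frontier. Thus, one computation of the frontier serves all deadlines and all such costs.

### B. Overview of the results

**Theorem IV.1.** There is a formula $\Phi$ of depth three, without negation or disjunction, such that it is undecidable, given $\mathcal T$, whether $\mathrm{Syn}(\mathcal T,\Phi)\ne\emptyset$. The same holds for a negation-free formula $\Phi'$ of depth two with disjunction inside windows.

**Theorem IV.2.** For every tame $\phi$ there is a constant $\gamma$ such that all entries in the frontier of $\mathrm{Syn}(\mathcal T,\phi)$ are at most $N^\gamma$. For fixed tame $\phi$, the frontier and a plan for each of its elements can be computed in time polynomial in $N$. Neither $\gamma$ nor the running time depends on the deadlines $b_i$.

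**Theorem IV.3.** For every fixed $\phi$, tame or not, the frontier of $\mathrm{Ver}(\mathcal T,\phi)$ has entries polynomial in $N$ and can be computed in time polynomial in $N$, independently of the deadlines $b_i$.

**Theorem IV.4.** Under the rigid semantics, it is undecidable, given $\mathcal T$, whether $\mathrm{Ver}(\mathcal T,\Psi)\neq\emptyset$, where $\Psi=[A\cdot[\top]^{[0,b_1]}\cdot B]^{[0,b_2]}$.

Secs. V and VI prove Thm. IV.1, and Secs. VII and VIII prove Thms. IV.2 and IV.3. Thm. IV.4 is proved in App. B.

## V. Properties of TWTL

In this section, we show that the existence of a relaxation can compare the lengths of distant parts of a word. We write $[\psi]_x$ for a window with $a=0$ and budget $x$, and omit the subscript when no name is needed.

Each formula below has the form $[\beta]\cdot E$. A finite word $w$ without $E$ *passes* it if $wE\epsilon^\omega$ satisfies some feasible relaxation. We say that $\beta$ *fires* at $t$ if $c_\beta(r)=t$ for some $r$. The outermost budget can always be increased. Hence, $w$ passes if and only if, for some feasible inner budgets, $\beta$ fires at $|w|$ and not earlier.

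In Props. V.1 and V.2, each block may be preceded by any number of symbols $\epsilon$, the last block ends the word, and $s,n,n_1,\dots,n_s\ge1$.

**Proposition V.1.** Let $\Lambda=[B\cdot[C]_x]\cdot E$ and $L(n)=B\epsilon^{n-1}C$. A word with blocks $L(n_1),\dots,L(n_s),L(n)$ passes $\Lambda$ if and only if $n_k>n$ for all $k$.

*Proof.* The body fires only at ends of blocks, and it fires at the end of $L(n')$ exactly when $n'\le x$. Thus, the condition on $x$ is $n\le x<\min_k n_k$. ∎

Consequently, extending a deadline of $\Lambda$ can destroy satisfaction. Moreover, $L(k)L(n)$ passes exactly when $k>n$, so no finite automaton accepts the words satisfying some relaxation of $\Lambda$. Note that $\Lambda$ is tame.

The next proposition reverses the comparison. Define

$$\begin{aligned}\Upsilon&=[A\cdot[B\cdot[C]_x]_y\cdot D]\cdot E,&U(z,n)&=A\,\epsilon^zB\,\epsilon^{n-1}C\,B\,C\,D,\\ \Upsilon'&=[A\cdot([C]_x\vee[B]_y)\cdot D]\cdot E,&U'(n)&=A^n\,C\,B\,D.\end{aligned}$$

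**Proposition V.2.** (i) Suppose that $z\ge n_k$ for all $k$. A word with blocks $U(0,n_1),\dots,U(0,n_s),U(z,n)$ passes $\Upsilon$ if and only if $n_k<n$ for all $k$.

(ii) A word with blocks $U'(n_1),\dots,U'(n_s),U'(n)$ passes $\Upsilon'$ if and only if $n_k<n$ for all $k$.

*Proof.* (i) Start the body at the $A$ of a block $U(z',n')$. If $n'\le x$, the middle window can complete only after the first $C$, which is not followed by $D$. If $n'>x$, it can complete only after the second $C$, which takes $z'+n'+3$ symbols. Hence, the body fires at the end of the block exactly when $x<n'$ and $y\ge z'+n'+3$.

The last block therefore forces $x<n$ and $y\ge n_k+3$ for all $k$. The other blocks then force $n_k\le x$. Conversely, take $x=n-1$ and $y=z+n+3$.

(ii) Start the body at the $d$-th $A$ from the end of a block. The two windows need $d$ and $d+1$ symbols, so the body succeeds exactly when $x<d<y$. It thus fires at the end of $U'(n')$ exactly when $x<n'$ and $y\ge x+2$. The last block forces $x<n$ and $y\ge x+2$, and the others then force $n_k\le x$. Conversely, take $x=n-1$ and $y=n+1$. ∎

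The hypothesis on $z$ in (i) is essential. A very long block exhausts the budget $y$ and goes unnoticed. To exclude this without disjunction, we need a formula that forces a later interval to be longer than an earlier one, with no side condition. Let

$$\psi=B\cdot\Big(\bigwedge_{j=1}^3[P_j]_{u_j}\cdot[Q_j]_{v_j}\Big)\cdot[C]_x,\qquad\Gamma=[A\cdot[\psi]_y\cdot D]\cdot E.$$

With $P=\{P_1,P_2,P_3\}$, $Q=\{Q_1,Q_2,Q_3\}$, $p,q\ge1$, and $l\ge0$, put

$$\begin{aligned}w_1&=A\;B\;\epsilon\;\epsilon\;P\;Q\;C\;B\;P\;Q\;C\;D,\\ w_2&=A\;\;B\;\;\{A,B,P_1\}\;\;\{B,P_2,Q_1\}\;\;\{B,P_3,Q_2\}\;\;(P\cup\{Q_3\}),\\ w_3&=\epsilon^{p-1}C\;\;Q_1\,C\,D\;\;Q_2\;\epsilon^{q-1}C\;\;\epsilon^l\,Q_3\,C\,D.\end{aligned}$$

The idea is that several attempts at $\psi$ share their long waits with the attempt that has to succeed. The planner cannot disable them by shortening those waits.

**Proposition V.3.** The word $\epsilon\,w_1w_2w_3$ passes $\Gamma$ if and only if $p<q$.

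*Proof.* The six occurrences of $B$ start six attempts at $\psi$, numbered from left to right. Each attempt either fails or completes at a position that does not depend on the budgets. Let $d_j$ be the length of the prefix of $w_3$ that ends with $Q_j$. Direct evaluation, using that all budgets are positive, gives the following table.

| Attempt | Succeeds exactly when | Next symbol |
|---|---|---|
| 1 | $u_1,u_2,u_3\ge3$ | second $B$ of $w_1$ |
| 2 | always | $D$ of $w_1$ |
| 3 | $u_2\ge2,\ u_3\ge3,\ x\ge p$ | $Q_1$ of $w_3$ |
| 4 | $u_1\ge3,\ u_3\ge2,\ v_1\ge d_1$ | first $D$ of $w_3$ |
| 5 | $u_1,u_2\ge2,\ v_1\ge d_1,\ v_2\ge d_2,\ x\ge q$ | first symbol of $\epsilon^lQ_3$ |
| 6 | $v_j\ge d_j$ for $j=1,2,3$ | last $D$ of $w_3$ |

The completion times increase down the table. The three occurrences of $A$ start $[\psi]_y$ at attempts 1, 3, and 5. In each case, the window selects the first successful attempt from there on.

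Suppose that the word passes. The body fires at the end, so attempt 6 succeeds and attempt 5 fails. Moreover, $y\ge p+q+l+9$, which is the distance from the fifth $B$ to the last $D$.

If attempt 1 failed, the window started there would complete through attempt 2 after $10\le y$ symbols, and the body would fire early. Hence, all $u_j\ge3$. By the table, attempt 4 succeeds, and the failure of attempt 5 means that $x<q$.

If attempt 3 failed, the window started there would complete through attempt 4 after $p+7\le y$ symbols, and the body would again fire early. Hence, $p\le x<q$.

Conversely, let $p<q$. Take $u_j=3$, $v_j=d_j$, $x=p$, and $y$ large. Only attempt 5 fails, so the three starts select attempts 1, 3, and 6. Only the last of these is followed by $D$. ∎

## VI. Undecidability of Synthesis

*Proof of Thm. IV.1.* Let

$$\Phi=\Gamma\wedge\bigwedge_{j=0}^2(\Lambda_j\wedge\Upsilon_j),$$

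where $\Lambda_j$ and $\Upsilon_j$ are copies of $\Lambda$ and $\Upsilon$. The seven conjuncts share $E$ and otherwise use disjoint propositions, so a word has seven *tracks*. The conjuncts have separate budgets. Thus, $wE\epsilon^\omega$ satisfies a feasible relaxation of $\Phi$ exactly when every track of $w$ passes its conjunct.

Let $\mathcal M$ be a two-counter machine whose initial location is not halting. Choose a path of instructions, numbered $0,\dots,s-1$, from the initial to the halting location in its control graph. Let $\delta_j^k\in\{-1,0,1\}$ be the effect of instruction $k$ on counter $j\in\{1,2\}$, and let $\delta_0^k=0$. Choose positive integers $n_j^k$, and define positions, called *ticks*, by

$$t_0^0=t_1^0=t_2^0,\qquad t_j^{k+1}=t_j^k+n_j^k+6+\delta_j^k.\tag{3}$$

A finite word is a *schedule* if, for some such choices, the following conditions hold and the tracks are blank elsewhere.

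1. For $k<s$ we have $t_0^k\le t_j^k<t_0^{k+1}$. If instruction $k$ tests counter $j$, it takes the zero branch exactly when $t_j^k=t_0^k$.
2. For $k<s$, the block $U(0,n_j^k)$ starts at $t_j^k$ on track $\Upsilon_j$, and $L(n_j^k)$ starts at $t_j^k+1$ on track $\Lambda_j$.
3. For some $z\ge0$ and $n\ge2$, each track $\Upsilon_j$ ends with $U(z,n+1)$ and each track $\Lambda_j$ ends with $L(n-1)$. These blocks start after all ticks.
4. Track $\Gamma$ is $\epsilon w_1w_2w_3$. Its factor $\epsilon^{p-1}C$ covers all ticks, and its factor $\epsilon^{q-1}C$ lies within the positions of the factor $\epsilon^z$ from condition 3.

The schedules form an effectively regular language. An automaton guesses the path and the ticks, and remembers the last two instructions. It checks Eq. (3) by placing tick $t_j^{k+1}$ after $1+\delta_j^k$ blanks following $U(0,n_j^k)$, which has length $n_j^k+5$. All other requirements concern the order of symbols, or symbols at bounded distance. For instance, the final blocks use the same $n$ exactly when the $B$ of $L(n-1)$ comes five positions after the first $B$ of $U(z,n+1)$.

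From this automaton we obtain a TS whose output words containing $E$ are exactly the words $wE\epsilon^\omega$ with $w$ a schedule. Dead ends are sent to a blank sink. Words without $E$ satisfy no relaxation of $\Phi$.

Suppose that all tracks of a schedule pass. Condition 4 and Prop. V.3 give $n_j^k\le p<q\le z$. Props. V.1 and V.2(i) then give $n-1<n_j^k<n+1$. By Eq. (3),

$$t_j^k-t_0^k=\delta_j^0+\dots+\delta_j^{k-1}.$$

Condition 1 now says that every zero test is answered correctly, so $\mathcal M$ halts.

Conversely, suppose that $\mathcal M$ halts. Use its computation as the path, and let all $n_j^k$ equal some $n\ge2$ exceeding every counter value. Choose $p$ to cover the ticks, and take $z=q=p+1$ and $l=n+2$. This gives a schedule all of whose tracks pass.

For depth two, take $\Phi'=\bigwedge_{j=0}^2(\Lambda_j\wedge\Upsilon'_j)$. Replace every $U(\cdot,n')$ by $U'(n')$, and replace condition 4 by the requirement that the word starts with $\epsilon$. The same argument applies, with Prop. V.2(ii). ∎

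## VII. Automata Construction

By Prop. V.1, we cannot rely on an automaton for all relaxations. Instead, we annotate words with the times at which windows fail, and separate the regular conditions from the conditions on lengths. From now on, $\phi$ is fixed and $m\ge1$. Constants may depend on $\phi$, but not on $\mathcal T$, $x$, or the $b_i$.

### A. Annotation

An *annotation* of a finite word is a tuple $K=(K_1,\dots,K_m)$ of sets of positions. Define $c^K$ and $e_i^K$ as in Sec. III, except that window $i$ returns $\infty$ when started in $K_i$ and returns $e_i^K(t)$ otherwise. No budgets are involved. Given $x$, the *true annotation* $K^x$ records the positions at which each window fails, so that $c^{K^x}=c$.

By induction, the relations $c_\psi^K(t)=t'$ and $e_i^K(t)=t'$ are first-order definable and depend only on the annotated factor $[t,t')$. Hence, there is a DFA $\mathcal D_i$ that accepts this factor exactly when $e_i^K(t)=t'$. Let $h$ bound the number of states of every $\mathcal D_i$.

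**Proposition VII.1.** Let $M\ge2$, and let each $x_i$ be at most $M$ or equal to $\infty$. Nondeterministic automata for the finite words that satisfy $\phi_x$, and for those that do not, can be constructed in time $M^{O(1)}$.

*Proof.* The automaton guesses $K$, with $K_i=\emptyset$ if $x_i=\infty$. For the other windows, it checks that whenever $e_i^K(t)$ is finite, $t\in K_i$ holds exactly when $e_i^K(t)-t>x_i$. By induction from the innermost windows, this implies $c^K=c$, and such a $K$ exists.

To perform the check, the automaton starts a copy of $\mathcal D_i$ at every position. Copies in the same state accept simultaneously. For each state, it therefore suffices to store the least age of a copy started in $K_i$ and the greatest age of a copy started outside $K_i$, both capped at $M+1$. A fixed DFA decides whether $c^K_\phi(0)<\infty$. ∎

**Proposition VII.2.** Let $\phi$ be tame, and let $\psi$ be a window of $\phi$ or a subformula of a window. If $K_i\subseteq K_i'$ for all windows $i$ in $\psi$, then $c_\psi^K\le c_\psi^{K'}$.

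*Proof.* For steady $\sigma$, induction gives $c_\sigma^{K'}(t)\in\{c_\sigma^K(t),\infty\}$. Now use induction on $\psi$. Holds do not depend on the annotation, and the clauses for $\wedge$, $\vee$, and windows preserve the inequality. In a concatenation $\sigma\cdot\chi$, the operand $\sigma$ is steady. Either it fails under $K'$, or $\chi$ starts at the same time under both annotations. ∎

### B. Certificates

**Definition VII.1 (Certificate).** A *certificate* for a finite word consists of two annotations $K,K'$ and, for each window $i$, at most one *upper interval* $J_i$ and $h$ families of *lower intervals*. The intervals in each family are pairwise disjoint. The following must hold.

- (C1) If $t\in K_i$ and $e_i^K(t)<\infty$, then $[t,e_i^K(t))$ contains a lower interval of window $i$.
- (C2) If a position $t$ is not in $K_i'$, then $e_i^{K'}(t)<\infty$ and $J_i=[t,e_i^{K'}(t))$.
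- (C3) We have $c_\phi^K(0)<\infty$. Each outermost window started in this evaluation has, at its start time, the same value under $K$ and $K'$.

The certificate *respects* $x$ if every upper interval of window $i$ has length at most $x_i$, and every lower interval of window $i$ has length greater than $x_i$.

We write intervals into the word by flagging their first and last positions. Conditions (C1)–(C3) are then first-order and do not mention budgets. Thus, an automaton $\mathcal B$ with $O(N)$ states accepts the finite output words of $\mathcal T$ together with their certificates.

### C. Correctness

**Proposition VII.3.** Let $\phi$ be tame. A finite word satisfies $\phi_x$ if and only if it has a certificate that respects $x$.

*Proof.* Suppose that such a certificate is given. We show $K_i\subseteq K_i^x\subseteq K_i'$ by induction from the innermost windows. The induction hypothesis and Prop. VII.2 give $e_i^K\le e_i\le e_i^{K'}$. If $t\in K_i$, then $e_i(t)-t>x_i$ by (C1). If $t\notin K_i'$, then $e_i(t)-t\le x_i$ by (C2). This proves the inclusions.

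It follows that $c^K\le c\le c^{K'}$ on every outermost window. By (C3), the true evaluation of $\phi$ agrees step by step with the evaluation under $K$. Hence, $c_\phi(0)<\infty$.

Conversely, suppose that the word satisfies $\phi_x$, and put $K=K^x$. As lower intervals of window $i$, take the inclusion-minimal ones among the finite intervals $[t,e_i(t))$ with $t\in K_i$. They are longer than $x_i$, satisfy (C1), and have distinct right endpoints. If two of them contain a common position, the corresponding copies of $\mathcal D_i$ are in different states there. Thus, at most $h$ overlap at any position, and a greedy left-to-right assignment distributes them over $h$ families.

To define $K'$, assign at most one start position to each subformula occurrence, following the true evaluation from the root.

- The root gets $0$.
- Operands of $\wedge$ and $\vee$, and left operands of concatenations, inherit the start of their parent.
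- A right operand gets the completion time of the left operand, if this is a position of the word.
- If window $i$ gets a start $t\notin K_i$, its body gets a position $r$ attaining the minimum $e_i(t)$.

In the last case, let $J_i=[t,e_i(t))$, and let $K_i'$ contain all positions except $t$. For all other windows, let $K_i'$ contain all positions. Then $K\subseteq K'$.

Every occurrence has the same value at its assigned start under $K$ and $K'$. This follows by induction, in which the only nontrivial case is a successful window. There, $e_i^{K'}(t)\le c_{\psi_i}^{K'}(r)=e_i(t)$, and Prop. VII.2 gives the reverse inequality. Hence, (C2) and (C3) hold. ∎

## VIII. Solution

### A. Control policy synthesis

Removing a single loop from a long plan may make a lower interval too short. Decreasing the budget to compensate may then violate the bound on the upper interval. We therefore remove loops at several places at once, so that no lower interval loses more than it can afford. The number of places must be bounded independently of $N$, because the amounts removed have to be common multiples of the loop lengths.

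We separate small from large quantities, in the spirit of Rackoff [12]. We also replace a vector by a short one with the same sign pattern, in the spirit of Frank and Tardos [13]. A *form* is a homogeneous linear function with coefficients in $\{-1,0,1\}$.

**Proposition VIII.1.** For every $d$ there is an integer $G=G(d)\ge1$ with the following property. Let $v\in\mathbb R^d$ and $M>0$, and suppose that every form $\lambda$ has $|\lambda(v)|\le M$ or $|\lambda(v)|>GM$. Then there is $g\in\mathbb Z^d$ with $\|g\|_1\le G$ such that $\lambda(g)=0$ in the first case, and $\lambda(g)$ has the sign of $\lambda(v)$ in the second.

*Proof.* See App. A. ∎

**Proposition VIII.2.** If $\phi$ is tame, then every $x$ in the frontier of $\mathrm{Syn}(\mathcal T,\phi)$ has entries at most $N^{O(1)}$.

*Proof.* Let $o$ be a shortest finite output word satisfying $\phi_x$, and fix a certificate that respects $x$. The *core* of a lower interval of window $i$ consists of its first $x_i+1$ positions. Let $Z_i$ be the set of endpoints of these intervals and of their cores. Since each family is disjoint,

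$$\text{any }x_i+1\text{ consecutive integers include at most }3h\text{ points of }Z_i.\tag{4}$$

*Step 1: a bounded partition.* Split $[0,|o|)$ at the endpoints of the upper intervals into at most $2m+1$ *cells*. When there are $k$ cells, write $G=G(k+m)$. A cell is *clean* for $i$ if its interior contains no point of $Z_i$. It is *wide* for $i$ if its length is at least $(2G+1)(x_i+1)$.

While some cell is neither clean nor wide for some $i$, split it at the points of $Z_i$, and update $k$ and $G$. By Eq. (4), one such step adds at most $3h(2G+1)$ cells.

The *rank* of a cell is the number of windows for which it is not clean. Each step replaces a cell by cells of smaller rank. Hence, the vector that counts the cells of ranks $m,m-1,\dots,0$ decreases lexicographically.

Consider the tree of all lexicographically decreasing sequences in $\mathbb N^{m+1}$ that obey the above bounds on initial size and growth. It depends only on $m$ and $h$, is finitely branching, and has no infinite branch. By König's lemma, it is finite. Therefore, the process stops with $k$ and $G$ bounded by constants. Every cell is now clean or wide for each $i$.

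*Step 2: separating scales.* Let $v\in\mathbb N^{k+m}$ list the cell lengths and the budgets. Let $M_0$ be a constant multiple of $N$ that exceeds $G$, the size of $\mathcal B$, and the sum of all $a_i$ and all hold lengths $d+1$. Put $M_{l+1}=M_l^\kappa$, for a constant $\kappa\ge2$ chosen in Step 3.

There are $3^{k+m}$ forms. Thus, for some $M=M_l$ with $l\le3^{k+m}$, no value $|\lambda(v)|$ lies in $(M,M^\kappa]$. Call a quantity *small* if its absolute value is at most $M$, and *large* otherwise. Since $M=N^{O(1)}$, it suffices to show that all coordinates of $v$ are small.

Suppose not, and take $g$ from Prop. VIII.1. It is positive on the large coordinates and zero on the others. We write $g_Y$ for its entry at a cell $Y$ and $g_i$ for its entry at the budget $x_i$.

*Step 3: removing loops.* Add counters to $\mathcal B$ that check the lengths of the lower intervals of all windows with small budgets. The resulting automaton has at most $W=M(M+3)^{mh}$ states. Fix an accepting run on $o$ and its certificate.

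In each large cell $Y$, put $\sigma_Y=\lfloor|Y|/(2G+1)\rfloor$. Choose $g_Y$ intervals of length $\sigma_Y$, called *sites*, separated from each other and from the ends of $Y$ by at least $\sigma_Y$ positions. There are at most $G$ sites in total.

Consider the first $\lfloor M^\kappa/(2G+1)\rfloor$ positions of a site. By Eq. (4), at most $3hm$ endpoints of lower intervals with large budgets lie in this part. For a sufficiently large constant $\kappa$, the site therefore contains $W^{G+2}$ consecutive positions that carry no flag of such an interval. We also require $M^\kappa>M+GW^G$.

Divide these positions into blocks of length $W$. In each block, the run has a loop of length at most $W$. At least $W^G$ of these disjoint loops have a common length $\ell$, which depends on the site. Let $\rho\le W^G$ be the product of these lengths over all sites, with $\rho=1$ if there are no sites.

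At each site, remove $\rho/\ell$ loops, i.e., exactly $\rho$ positions. This gives a finite output word $o'$ with a certificate. Put $x_i'=x_i-\rho g_i$. The new vector of cell lengths and budgets is $v'=v-\rho g$.

*Step 4: the new certificate respects $x'$.* If $\lambda(v)$ is small, then $\lambda(v')=\lambda(v)$. If it is large and positive, then $\lambda(v')>M^\kappa-\rho G>M$. Hence, every valid inequality $\lambda(v)\ge\eta$ with $0\le\eta\le M$ remains valid for $v'$.

The inequalities $x_i-|J_i|\ge0$ have this shape, because $J_i$ is a union of cells and its flags are not removed. So do the conditions (2), once their maxima are expanded. Thus, $x'$ is feasible and the upper intervals are short enough.

For small $x_i$, we have $x_i'=x_i$, and the added counters guarantee that the lower intervals are long enough.

For large $x_i$, no flag of a lower interval is removed. We claim that each core meets at most $g_i$ sites. Note that $\sigma_Y\ge x_i+1$ whenever $Y$ is wide for $i$. A core contained in a wide cell thus meets at most one site, and $g_i\ge1$.

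Any other core consists of whole cells and at most two end pieces of wide cells, because its endpoints lie in $Z_i$. The end pieces are too short to reach a site. The whole cells satisfy $\sum_Y|Y|-x_i\le1$. This form is not large and positive, so $\sum_Yg_Y\le g_i$, which proves the claim. Each core therefore keeps at least $x_i+1-\rho g_i=x_i'+1$ positions.

By Prop. VII.3, $o'$ satisfies $\phi_{x'}$. Since $x'\le x$ and $x$ is minimal, $x'=x$. As $g\neq0$, the word $o'$ is then shorter than $o$, a contradiction. ∎

### B. Verification

For verification no restriction on $\phi$ is needed, because a run that delays completion for long enough can delay it forever.

**Proposition VIII.3.** For every $\phi$, each $x$ in the frontier of $\mathrm{Ver}(\mathcal T,\phi)$ has entries at most $N^{O(1)}$.

*Proof.* Put $M_0=N$ and $M_{l+1}=M_l^\kappa$ for a sufficiently large constant $\kappa$. For some $M=M_l$ with $l\le m$, no $x_i$ lies in $(M,M^\kappa]$. Suppose that some entries exceed $M^\kappa$, and replace them by $\infty$ to obtain $\bar x$. By Prop. VII.1 and a product with $\mathcal T$, an automaton with $W\le M^{O(1)}$ states accepts the finite output words that do not satisfy $\phi_{\bar x}$.

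Suppose that it accepts a word of length $W$. Pumping yields an output word $uv^\omega$, with $|uv|\le W$, no prefix of which satisfies $\phi_{\bar x}$.

On this word, under $\bar x$, all finite values $c_\psi(t)-t$ and $e_i(t)-t$ are $O(W)$. This follows by induction on subformulae. For a window, if the body succeeds from some $r\ge t+a_i$, then by periodicity it succeeds from some such $r<t+a_i+W$. Budgets above $M^\kappa$ thus act as $\infty$ on $uv^\omega$. Hence, this word violates $\phi_x$, which contradicts $x\in\mathrm{Ver}(\mathcal T,\phi)$.

Therefore, every run satisfies $\phi_{\bar x}$ within $W$ symbols. On words of this length, budgets of at least $W$ act as $\infty$. From the innermost windows outwards, replace each infinite entry by $\max(W,a_i+\operatorname{len}(\psi_i))$. The new entries are $O(W+M)$, and hence less than $M^\kappa$. The resulting vector is feasible, belongs to $\mathrm{Ver}(\mathcal T,\phi)$, and contradicts the minimality of $x$. ∎

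### C. Complexity

*Proof of Thms. IV.2 and IV.3.* Let $N^\gamma$ be the bound from Prop. VIII.2 or VIII.3. Enumerate the feasible $x\in\{1,\dots,N^\gamma\}^m$, and form the product of $\mathcal T$ with the automata of Prop. VII.1.

For synthesis, keep $x$ if some finite output word satisfies $\phi_x$, and store a corresponding path. For verification, keep $x$ if every finite output word of length $\operatorname{len}(\phi)$ satisfies $\phi_x$. This length suffices because $c_\phi(0)\le\operatorname{len}(\phi)$ whenever $c_\phi(0)$ is finite.

The minimal vectors kept form the frontier. All steps take time $N^{O(1)}$, and none of them reads the deadlines. ∎

**Remark VIII.4.** The exponent for synthesis must grow with the formula, even for DFW formulae of depth two. Take the conjunction of $k$ copies of $\Lambda$ and a system with phases $k,k-1,\dots,1$. In phase $j$, it writes $s$ blocks of arbitrary lengths on track $j$ and then opens the final block of that track. After phase 1, it closes all final blocks and writes $E$.

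The system has $O(ks)$ states, and a plan is obtained by choosing the lengths from right to left. By Prop. V.1, each phase $j+1$ is at least $s$ times as long as phase $j$. Thus, every plan has length at least $s^k$.

## IX. Conclusion

In this paper, we classified temporal relaxation in TWTL by nesting depth, for windows that end early and negation on atomic propositions. For a fixed formula in DFW form, optimal synthesis is polynomial and independent of the deadlines up to depth two, and it can be undecidable at depth three. Disjunction inside windows lowers the threshold by one. Verification remains polynomial for every fixed formula, but it can be undecidable under the rigid semantics. Our argument gives no useful bound on the exponent for tame formulae, and its true order of growth remains open.

## X. Appendices

### A. Proof of Prop. VIII.1

For each pair $(F_0,F_+)$ of sets of forms, consider the system $\lambda(g)=0$ for $\lambda\in F_0$ and $\lambda(g)>0$ for $\lambda\in F_+$. If it is solvable, fix an integer solution. Otherwise, Motzkin's transposition theorem [14] gives an identity

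$$\sum_{\lambda\in F_+}\alpha_\lambda\lambda=\sum_{\lambda\in F_0}\beta_\lambda\lambda,\qquad\alpha_\lambda\ge0,\quad\sum_{\lambda\in F_+}\alpha_\lambda=1,$$

and we fix one. There are finitely many pairs. Let $G\ge1$ bound the norms of all the fixed solutions and all the sums $\sum|\beta_\lambda|$.

Given $v$, take $F_0=\{\lambda:|\lambda(v)|\le M\}$ and $F_+=\{\lambda:\lambda(v)>GM\}$. An identity for this pair, evaluated at $v$, would have left side greater than $GM$ and right side at most $GM$. Hence, the system is solvable. Its fixed solution also has the required negative signs, since forms are closed under negation. ∎

### B. Proof of Thm. IV.4

Under the rigid semantics, $[\top]_x$ consumes exactly $x$ symbols. Put $p=x+1\ge2$, and call a run *$p$-safe* if there is no $t$ with $A$ at $t$ and $B$ at $t+p$. By König's lemma, if no run is $p$-safe, then all runs contain such a pair within a common time bound. Hence, $\mathrm{Ver}(\mathcal T,\Psi)\ne\emptyset$ exactly when, for some $p\ge2$, no run is $p$-safe.

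We say that the system *sends* the bit 1 when $A$ is true, and *receives* the bit 1 when $B$ is false. A run is $p$-safe exactly when every 1 sent is received $p$ steps later.

A *tape cell* holds three flags, and its eight values are coded as $0^j10^{8-j}$, $1\le j\le8$. The system sends $11$ followed by the codes of cells $s_0,s_1,\dots$. It guesses the received stream, which is either $0^\omega$ or $0^k11$, with $k\ge1$, followed by the codes of cells $r_0,r_1,\dots$.

The factor $11$ occurs at most once in the received stream. In a $p$-safe run of this form, we therefore have $k=p$. Then $r_i=s_i$ for all $i$, because each code contains a single 1.

Until it has received a whole cell, the system sends blank cells, with the first flag set in $s_0$ only. Afterwards, it computes each new cell from its finite control and the last cell received. In a $p$-safe run, $s_i$ is thus computed from $s_{i-\ell}$, where $\ell=1+\lceil p/9\rceil$. The system sweeps a circular tape of $\ell$ cells, whose origin is marked by the first flag.

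Given a two-counter machine $\mathcal M$, store each counter as the number of cells carrying one of the other two flags, and execute one instruction per sweep. If an increment finds no free cell, the system copies the tape forever. If $\mathcal M$ halts, the system enters a sink labeled $\{A,B\}$. A run that enters the sink is not $p$-safe for any $p$.

If $\mathcal M$ does not halt, then for each $p$, the run that receives its own stream with delay $p$ is $p$-safe. If $\mathcal M$ halts, choose $p$ so that $\ell$ exceeds all counter values. A $p$-safe run would simulate $\mathcal M$ correctly and enter the sink, so none exists. ∎
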